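# A SHORT CONVERGENCE PROOF FOR BARRIER METHODS IN MULTICRITERIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study the problem

$$\min_{v\in C} f(v),\qquad C=\{v\in\mathbb R^n \mid g(v)\le 0\}\ne\emptyset, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are continuous and have convex components. Both $\le$ and $<$ between vectors are understood in every component.

**Definition 1.** A point $w\in\mathbb R^p$ is a *barrier vector* if no $v\in C$ satisfies $f(v)<w$. A point $u\in C$ is a *Slater solution* of (1) if $f(u)$ is a barrier vector.

Ilioi [3] approximates Slater solutions by two algorithms that raise a barrier vector along a fixed direction. They are vector versions of the method of Morrison [6] and its later variants [4], [5]. Related scalar iterations are analysed in [1] and [2, §3] as root finding for a convex value function. We reprove the main convergence theorem of [3], its Theorem 3, together with the companion Theorem 6. Both follow from one scalar estimate, (5) below, with no value function and no separation theorem.

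**Definition 2.** Put $q=p+m$. A *forcing function* is a continuous $P:\mathbb R^q\to\mathbb R$ such that:

i) $P(x)=0$ when $x\le0$, and $P(x)>0$ for all other $x$;

ii) $x\le x'$ implies $P(x)\le P(x')$;

iii) $P(\lambda x)=\lambda P(x)$ for $\lambda\ge0$.

In [3], $P$ is required to increase strictly where it is positive. Together with i), that requirement implies ii), so every forcing function of [3] is covered. So is the Euclidean norm of the positive part, $P(x)=\|x_+\|$.

Fix a forcing function $P$, a barrier vector $w_0$ and a direction $h>0$ in $\mathbb R^p$, and write

$$x(v,w)=[f(v)-w,\ g(v)],\qquad J(v,w)=P(x(v,w)),\qquad e=[h,0],\qquad c=P(e)>0 .$$

**Algorithm 1** ([3]). For $k=0,1,\dots$:

1. Choose a minimizer $u_k$ of $J(\cdot,w_k)$ on $\mathbb R^n$, and put $J_k=J(u_k,w_k)$.
2. Stop if $J_k=0$. Otherwise set $w_{k+1}=w_k+(J_k/c)\,h$.

After a stop we continue both sequences as constants, so that finite termination needs no separate treatment.

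**Theorem 1.** *Suppose that the minima in step 1 are attained. Then $(w_k)$ converges to a barrier vector, $J_k\to0$, and every limit point of $(u_k)$ is a Slater solution of (1).*

**Proof.** Write $w_k=w_0+t_kh$ and put

$$\varphi(v)=\max_{1\le i\le p}\frac{f^i(v)-w_0^i}{h^i}. \tag{2}$$

Thus $f(v)\le w_0+\varphi(v)h$, and $w_0+th$ is a barrier vector exactly when $t\le\varphi$ on $C$. In particular $t_0=0\le\varphi$ on $C$.

Let $v\in C$ and assume inductively that $s=\varphi(v)-t_k\ge0$. Then

$$x(v,w_k)\le se, \tag{3}$$

and therefore

$$J_k\le J(v,w_k)\le P(se)=sc. \tag{4}$$

The step $J_k/c$ is thus at most $s$. By induction, for all $k$ and all $v\in C$,

$$t_k+J_k/c\ \le\ t_{k+1}\ \le\ \varphi(v). \tag{5}$$

Hence $t_k$ increases to a finite limit $\bar t$, with $\bar t\le\varphi$ on $C$, and $J_k\to0$. So $w_k$ tends to the barrier vector $w=w_0+\bar th$. If $u$ is a limit point of $(u_k)$, continuity gives $J(u,w)=0$, that is, $u\in C$ and $f(u)\le w$. A vector below a barrier vector is again a barrier vector, so $u$ is a Slater solution. ∎

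**Remark.** Theorem 3 of [3] draws the same conclusions under three further hypotheses: $f$ is bounded below, $g$ is bounded below on $C$, and the set $\{v\mid g^i(v)\le\delta,\ 1\le i\le m\}$ is bounded for some $\delta>0$. The proof above uses none of them, nor does it use convexity.

The idea of raising a lower bound by the least residual is Morrison's, and (4) is a direct, non-strict form of the comparison made in [3, Theorem 2]. The function (2) is the scalarization of Pascoletti and Serafini [7]. The saving comes from comparing $t_k$ with $\varphi(v)$ at an arbitrary feasible point. The single bound (5) then shows that the barrier property is preserved, that $(w_k)$ converges, and that its limit is a barrier vector. In [3] these are three separate arguments, accompanied by compactness of $C$ and bounds on the residuals $x(u_k,w_k)$.

The last of the three hypotheses makes $C$ bounded. This alone guarantees that the algorithm can be carried out and that limit points exist, as the usual segment argument for convex functions shows.

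**Theorem 2.** *If $C$ is bounded, then $J(\cdot,w)$ attains its minimum for every $w\in\mathbb R^p$, and the sequence $(u_k)$ of Algorithm 1 is bounded.*

**Proof.** Take $a\in C$ and $R>0$ such that $\|v-a\|<R$ on $C$. Given $w$, choose $\bar w$ with $\bar w\ge w$ and $\bar w\ge f(a)$, so that $x(a,\bar w)\le0$. The sphere of radius $R$ about $a$ misses $C$, so $J(\cdot,\bar w)$ has a minimum $\gamma>0$ on it.

Let $w'\le w$ and $\|v-a\|\ge R$, and put $\theta=R/\|v-a\|$. The point $b=(1-\theta)a+\theta v$ lies on the sphere, and convexity gives

$$x(b,\bar w)\le(1-\theta)\,x(a,\bar w)+\theta\,x(v,\bar w)\le\theta\,x(v,w').$$

Applying $P$, we obtain $\gamma\le\theta J(v,w')$, that is,

$$J(v,w')\ge\gamma\,\|v-a\|/R. \tag{6}$$

With $w'=w$, this shows that the continuous function $J(\cdot,w)$ tends to infinity with $\|v\|$, so it has a minimizer. With $w=\lim w_k$ and $w'=w_k$, it shows that $\|u_k-a\|<R$ as soon as $J_k<\gamma$. ∎

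**Remark.** The boundedness argument in [3] takes $(g(u_k))$ to be bounded below. The corresponding hypothesis there concerns only points of $C$, while the $u_k$ may be infeasible. Estimate (6) avoids this step.

For the second algorithm we assume, as in [3], that $P$ is subadditive and smooth. Smoothness is needed only in the sense that $P$ is differentiable wherever it is positive. We denote the gradient by $P'$.

**Algorithm 2** ([3]). Proceed as in Algorithm 1, but when $J_k>0$ put $x_k=x(u_k,w_k)$ and

$$w_{k+1}=w_k+\mu_kh,\qquad \mu_k=\frac{\langle P'(x_k),x_k\rangle}{\langle P'(x_k),e\rangle}. \tag{7}$$

**Theorem 3.** *Let $P$ be subadditive and differentiable wherever it is positive, and suppose that the minima in step 1 are attained, as they are when $C$ is bounded. Then the steps $\mu_k$ are well defined and positive, and the conclusions of Theorem 1 hold for Algorithm 2. If $C$ is bounded, so is $(u_k)$.*

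**Proof.** We establish (5) again by induction, with the same notation. Let $v\in C$ and $s=\varphi(v)-t_k\ge0$. If $J_k=0$ there is nothing to prove, so let $J_k>0$. For $0\le\theta\le1$,

$$J_k\le J\big((1-\theta)u_k+\theta v,\ w_k\big)\le P\big((1-\theta)x_k+\theta se\big)\le(1-\theta)J_k+\theta sc. \tag{8}$$

The first inequality is the minimality of $u_k$. The second follows from the convexity of $f$ and $g$, from (3) and from ii). The third follows from subadditivity and iii).

Put $\beta=\langle P'(x_k),e\rangle$. Differentiating $P(\lambda x_k)=\lambda J_k$ at $\lambda=1$ gives Euler's identity $\langle P'(x_k),x_k\rangle=J_k$. All members of (8) agree at $\theta=0$, so the right derivatives there of the first, third and fourth satisfy

$$0\le s\beta-J_k\le sc-J_k .$$

Since $J_k>0$ and $s\ge0$, this forces $s>0$ and $0<\beta\le c$. Consequently $\mu_k=J_k/\beta$ is well defined and

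$$J_k/c\le\mu_k\le s,$$

which is (5). The proof of Theorem 1 used nothing about the step size after (5). The boundedness proof in Theorem 2 used only $w_k\le\lim w_k$ and $J_k\to0$. Both therefore apply unchanged. ∎

**Remark.** Inequality (8) replaces the separation of two convex sets and the three proofs of Theorems 4–6 in [3]. It also shows how the algorithms are related: its value at $\theta=1$ is (4), which controls the first step rule, and its derivative at $\theta=0$ controls the second.

## REFERENCES

1. Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P. and Roy, S. – *Level-set methods for convex optimization*, arXiv:1602.01506.
2. Deng, Q., Lan, G. and Lin, Z. – *Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization*, arXiv:2412.06319.
3. Ilioi, C. – *Barrier methods for multicriterial optimization*, An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, s. I a, Matematică, vol. 49, 2003, f. 1.
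4. Kowalik, J., Osborne, M.R. and Ryan, D.M. – *A new method for constrained optimization problems*, Operations Research, vol. 17, 1969, 973–983.
5. Kurcyusz, S. and Majchrzak, J. – *Morrison type algorithms for constrained optimization*, Control and Cybernetics, vol. 8, 1979, 131–140, 227–240 (as cited in [3]).
6. Morrison, D.D. – *Optimization by least squares*, SIAM J. Numer. Anal., vol. 5, 1968, 83–88.
7. Pascoletti, A. and Serafini, P. – *Scalarizing vector optimization problems*, J. Optim. Theory Appl., vol. 42, 1984, 499–524.
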